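# How Much Power Is in an Ellipsis? A Tight Factor of Two for Noisy Threshold Comparisons under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse vector technique (SVT) reports whether each query exceeds a threshold and withholds its value. Liu, Wang, Liu, Li and Chen argue that this omission permits higher accuracy. We bound how much it can permit, under pure differential privacy and maximum error, for mechanisms that label all of $k$ queries against arbitrary public thresholds. Every SVT with cutoff at least $k$ is such a mechanism.

Suppose that adding arbitrarily correlated noise and comparing achieves margin $\alpha$ with budget $\varepsilon$. We show that the values themselves can then be released with error $2\alpha+O(1+1/\eta)$ and budget $\varepsilon+\eta$, for fixed $\varepsilon$ and fixed failure probability below $1/2$. The factor two is optimal: a new noise distribution attains it asymptotically for sums of vectors in the Euclidean ball.

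For sums over a convex set that is invariant under coordinate sign changes, the same bound holds for all mechanisms. For sums over any symmetric convex set, the factor is at most $3+2\sqrt2+o(1)$ when $\alpha\gg\ln k$. For nonlinear queries and unrestricted mechanisms no constant suffices: the bits can have margin $O(1)$ while the values require error $\Omega(k)$.

## 1 Introduction

The sparse vector technique [1, 2] is a standard building block of differential privacy (DP). It compares noisy query results with a noisy threshold, outputs one bit per query, and stops after $c$ positive answers.

Liu et al. [3] observe that a comparison constrains the noise less than a numerical release does. A released value needs a density that is stable under shifts, whereas a released bit only needs stable tail probabilities. They use this "power of ellipsis" to admit exponential noise, which performs best among the four distributions they compare.

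This leaves open how far the idea can go. One could use other distributions, correlate the noise across queries, or abandon additive noise. The benchmark for all of these is the *best numerical release of the same queries*. We call the ratio of its error to the margin of the bits the *gain* (Cf. Section 2.3).

Our first contribution is an upper bound on the gain. The obvious way to recover values from bits is binary search, but every round spends privacy. We instead assemble the output probabilities of the bit mechanism into one function on a cube of about twice the width. Pure DP makes this difficult, because the pieces need not agree on rare outputs, and those outputs must also be protected. We use the assembled function only to find a set that grows slowly under query shifts. A sumset inequality then turns that set into private noise.

Our second contribution is a pair of constructions. One attains the bound, and the other shows that it fails badly without its hypotheses.

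For fixed privacy budget and failure probability, and up to lower-order terms, the results are as follows.

1. **The gain of noisy comparison is at most two.** This holds for every joint noise distribution and every workload with a compact sensitivity set, with a small budget slack if that set is not convex. For sign-invariant convex sum workloads it holds for all mechanisms (Theorem 1).
2. **Two is attained**, by conditionally independent noise on Euclidean sums (Theorem 3). On the cube, which is the sensitivity model of [3], the gain is only one (Proposition 1).
3. **Unrestricted mechanisms separate linear from nonlinear queries.** The gain is at most $3+2\sqrt2$ on convex sum workloads when $\alpha\gg\ln k$ (Theorem 2). It is $\Omega(k)$ on an explicit nonlinear workload (Theorem 4).

## 2 Preliminaries

We first fix the privacy notion and the workloads, then the mechanisms and the utility metric. Throughout, $0<\beta<1/2$, $\alpha>0$, $Q_a=[-a,a]^k$, and $|A|$ is the Lebesgue measure of $A\subseteq\mathbb R^k$.

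### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]$ for all neighboring datasets $D,D'$ and all events $S$.

A *workload* $q=(q_1,\dots,q_k)$ consists of nonconstant queries of sensitivity at most $1$. Its *sensitivity set* is
$$K=\{q(D)-q(D'):D,D'\text{ neighboring}\}\cup\{0\}\subseteq Q_1.$$
This set is symmetric, and we assume it is compact. We write $K_s=K+\dots+K$ for the $s$-fold sumset, with $K_0=\{0\}$. If $K$ is convex, then $K_s=sK$.

**Definition 1 (Sum workload).** Let $K\subseteq Q_1$ be compact, convex and symmetric. In the *sum workload over $K$*, a dataset is a finite multiset of vectors from $K$, of any size, and $q(D)$ is their sum. Neighbors differ by adding or removing one vector. The workload is *unconditional* if $K$ is invariant under changing the sign of any coordinate.

An unconditional $K$ has nonempty interior. It also contains $u$ whenever $v\in K$ and $|u_i|\le|v_i|$ for all $i$.

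### 2.2 Sparse Vector Technique

**Definition 2 (Bit mechanism).** A *bit mechanism* receives $D$ and public thresholds $T\in\mathbb R^k$, and outputs $y\in\{\pm1\}^k$. It is $\varepsilon$-DP if it is so for every $T$. Write $x=q(D)-T$. The mechanism is *additive* if
$$y_i=+1\iff x_i+Z_i\ge0,$$
where the law of the random vector $Z$ does not depend on $D$ or $T$.

An SVT with cutoff $c$, run on $k\le c$ queries, is a bit mechanism. The coordinates of $Z$ may be dependent, so additive mechanisms can include shared threshold noise.

### 2.3 Utility Metric

Call $y$ *$\alpha$-valid at $x$* if $y_ix_i\ge-\alpha$ for all $i$. A bit mechanism has *margin* $\alpha$ if, for all $D$ and $T$, its output is $\alpha$-valid with probability at least $1-\beta$. This is the $(\alpha,\beta)$-accuracy of [2, 3].

A *numerical mechanism* has *error* $a$ if, for every $D$, its output lies in $q(D)+Q_a$ with probability at least $1-\beta$.

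Let $\alpha^*$ and $a^*$ be the infimal margin and error under $\varepsilon$-DP. Numerical answers can be compared with thresholds, so $\alpha^*\le a^*$. The *gain* of an $\varepsilon$-DP bit mechanism with margin $\alpha$ is $a^*/\alpha$. Our bounds use three quantities that depend only on $\varepsilon$ and $\beta$:
$$C=\frac{e^\varepsilon}{1-2\beta},\qquad \Lambda=\ln\frac C\beta,\qquad m=\lfloor\Lambda/\varepsilon\rfloor+1.$$

## 3 The Advantage of a Bit, Revisited

Our main theorem converts private comparisons into a private numerical release.

**Theorem 1 (Factor two).** *Suppose an $\varepsilon$-DP bit mechanism has margin $\alpha$, and that either*

*(a) the mechanism is additive, or*

*(b) the workload is an unconditional sum workload.*

*Then, for every $\eta>0$, there is an $(\varepsilon+\eta)$-DP numerical mechanism with error $2\alpha+2\Lambda/\eta+2$. If $K$ is convex, then also*
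$$a^*\le2(\sqrt\alpha+\sqrt m)^2+2.$$

For sum workloads, a larger constant holds without either hypothesis.

**Theorem 2 (All sum workloads).** *Suppose an $\varepsilon$-DP bit mechanism for a sum workload has margin $\alpha$. Let $M=(\lceil2\log_2k\rceil+2)m$. Then, with an absolute implied constant,*
$$a^*\le(3+2\sqrt2)\,\alpha+O(\sqrt{\alpha M}+M).$$

The proofs are in Appendices B and C, using tools from Appendix A.

**Takeaways.** First, the bounds of Theorem 1 do not depend on $k$, so the advantage of withholding a value does not accumulate across queries. Second, part (a) allows nonlinear queries and assumes neither independence nor a density. It therefore limits every choice of noise and every refinement of the privacy analysis. Third, the hypotheses involve only fixed lists of queries, so the theorems apply to offline and online mechanisms alike.

Table 1 collects these bounds and the examples that follow.

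**Table 1.** Largest asymptotic gain as $k\to\infty$, for fixed $\varepsilon,\beta$.

| Workloads | Bit mechanisms | Regime | Gain |
|---|---|---|---|
| Convex sensitivity set | additive | $\alpha\to\infty$ | $2$ |
| Unconditional sums | all | $\alpha\to\infty$ | $2$ |
| Sums over the cube | all | | $1$ |
| All sum workloads | all | $\alpha/\ln k\to\infty$ | in $[2,\,3+2\sqrt2]$ |
| All workloads | all | | $\Omega(k)$ |

## 4 Construction

### 4.1 Overview

The first construction shows that the constant in both parts of Theorem 1 is optimal.

**Theorem 3 (Two is attained).** *Fix $\varepsilon,\beta$ and let $k\to\infty$. For the sum workload over the Euclidean unit ball,*
$$\alpha^*=\frac{\pi\sqrt k}{2\varepsilon}+O(k^{1/4}),\qquad a^*=\frac{\pi\sqrt k}{\varepsilon}+O(k^{1/4}).$$
*Algorithm 1 is additive and $\varepsilon$-DP, and has margin $\pi\sqrt k/(2\varepsilon)+O(k^{1/4})$.*

The second shows that Theorem 2 does not extend to nonlinear queries.

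**Theorem 4 (Unbounded gain).** *Given $k,\varepsilon,\beta$, let $\ell=\lceil(4/\varepsilon)\ln(2^{k+1}/\beta)\rceil$. There is a workload of $k$ sensitivity-one queries for which:*

*(i) some $\varepsilon$-DP bit mechanism has margin $(2/\varepsilon)\ln(2/\beta)$;*

*(ii) for every $\varepsilon'>0$, every $\varepsilon'$-DP numerical mechanism has error at least $(\ell/4)e^{-2\ell\varepsilon'/k}$.*

For fixed $\varepsilon,\varepsilon',\beta$, the bound in (ii) is $\Omega(k)$. This is the largest possible order, since error $O(k)$ suffices for every workload [4, 5]. The proofs are in Appendices D and E.

### 4.2 Query Perturbation with Sine-Squared Noise

We would like to output $+1$ with probability $\sin^2\theta(x_i)$, where the angle $\theta$ is linear on the margin. This response has constant Fisher information there, but its zeros violate pure DP. We therefore build a sequence of responses, each covering the shifts of its predecessor, and choose a secret position in the sequence. That position plays the role of the threshold noise in SVT.

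Set
$$\varepsilon_1=\varepsilon k^{-1/4},\qquad \varepsilon_2=\varepsilon-\varepsilon_1,\qquad \omega=\frac{\varepsilon_2}{2\sqrt k},\qquad \gamma=\frac{\varepsilon_2}{2k},$$
with $k$ large enough that $0<\gamma<1$. Define $H:[0,\pi/2]\to[0,\pi/2]$ by
$$\sin^2H(\theta)=\frac{\sin^2\theta+\gamma\cos^2\theta}{1+\gamma}.\tag{1}$$

Let $\alpha_0=\pi/(4\omega)$, and let $\theta_0(u)$ be $\pi/4+\omega u$ clipped to $[0,\pi/2]$. Given $\theta_j$, put $\theta_{j+1}=H\circ\theta_j$ on $[-\alpha_j-1,\alpha_j+1]$. Continue it on both sides with slope $\omega$ until it reaches $0$ and $\pi/2$, and keep it constant beyond. Since $H(0)=\pi/2-H(\pi/2)=\arctan\sqrt\gamma$, these values are reached at $\mp\alpha_{j+1}$, where
$$\alpha_{j+1}=\alpha_j+1+\omega^{-1}\arctan\sqrt\gamma.\tag{2}$$

> **Algorithm 1: Comparison with sine-squared noise**
>
> 1. Draw a secret $J\in\{0,1,\dots\}$ with $\Pr[J=j]\propto e^{-\varepsilon_1j}$.
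> 2. For $i=1,\dots,k$, independently draw $V_i$ with distribution function $\sin^2\theta_J$.
> 3. Output $y_i=+1$ if $q_i(D)-T_i\ge V_i$, and $y_i=-1$ otherwise.

### 4.3 A Nonlinear Workload

Records are vectors in $[0,\ell]^k$, and neighbors differ by adding or removing a record. Let $n(D)$ be the number of records and $n_u(D)$ the multiplicity of $u$. Define
$$t(D)=\max\Big\{0,\ \max_u\big(2n_u(D)-n(D)\big)\Big\}.$$
When $t(D)>0$, there is a unique majority record $u(D)$. The queries are
$$q_i(D)=\begin{cases}\min\{u_i(D),\,t(D)-\ell\}&\text{if }t(D)>\ell,\\0&\text{otherwise.}\end{cases}\tag{3}$$

A lead of $\ell$ is enough to learn privately which of $2^k$ threshold patterns the majority record has. After that, all the bits depend on the single number $t(D)$. Recovering the values means locating the majority record among far more than $2^k$ possibilities.

## 5 Evaluation

We now work out analytically what these results imply for SVT.

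### 5.1 The Algorithm of Liu et al.

Run Algorithm 2 of [3] on $k\le c$ queries, without resampling and with a fixed number $t$ of traverses. Its final labels form an additive mechanism with
$$Z_i=\max_{j\le t}v_{ij}-\rho-r^{op}.$$
Here $v_{ij}$ is the query noise, $\rho$ the threshold noise, and $r^{op}$ the correction. Theorem 1(a) thus covers the choice of noise, the threshold correction and the appending strategy together.

More generally, suppose an SVT is additive and $\varepsilon$-DP, with margin $\alpha$, on all lists of at most $c$ queries from some class. Then the values of any $c$ such queries can be released with error $2\alpha+2\Lambda/\eta+2$, using a separate budget $\varepsilon+\eta$. This includes the positives found in a long run.

### 5.2 The Standard Sensitivity Model

The main privacy guarantee of [3] assumes only a sensitivity bound on each query. It must therefore cover sums over the cube, where the gain disappears to first order.

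**Proposition 1.** *Fix $\varepsilon,\beta$. For the sum workload over $[-1,1]^k$, both $\alpha^*$ and $a^*$ equal $k/\varepsilon+O(\sqrt k)$.*

The proof is in Appendix F. Hence every $\varepsilon$-DP SVT with cutoff $c$ for arbitrary sensitivity-one queries has worst-case margin at least $c/\varepsilon-O(\sqrt c)$. To first order, this is the error of releasing $c$ values.

This is consistent with the improvements over Laplace and Gaussian SVT measured in [3]. It also leaves intact SVT's saving on negative answers when the stream is much longer than $c$.

## 6 Related Work

SVT originates with Dwork et al. [1], and Lyu et al. [6] analyze its variants. Exponential noise for SVT appears in Ding et al. [7] and Durfee [8], as well as in [3]. Cohen et al. [9] improve the dependence on the failure probability. Chaturvedi et al. [10] prove lower bounds for threshold testers that stop at the first positive.

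The closest work concerns free gaps. Wang et al. [11] and Ding et al. [7] show that particular SVT algorithms can release the noisy gap of each positive answer within the same privacy guarantee. Their proofs align the noise variables of those algorithms. They do not exclude a better comparison mechanism whose privacy depends on withholding the values. Theorem 3 exhibits such a mechanism, and Theorem 1 bounds the advantage of every additive one from its privacy and accuracy alone.

Hardt, Rothblum and Servedio [12] reduce private data release to learning thresholded sums. Haghifam et al. [13] separate private testing from private learning in a data-sharing problem. We know of no earlier sharp comparison between the margin of threshold bits and the optimal numerical error of the same workload.

Several of our tools are borrowed. The sumset inequality is Petridis's form [14] of Plünnecke's inequality. Packing arguments and norm-based noise follow Hardt and Talwar [4], with the cube treated by Steinke and Ullman [5]. Averaging over datasets follows the reduction to oblivious noise of Bhaskara et al. [15], and exponential envelopes appear in Borgs et al. [16]. The uniform smoothing in Appendix B is the classical dithering device. The angle parametrization is the classical arcsine transform, and the constant $\pi$ comes from minimizing Fisher information on an interval, as in Bickel [17]. Our contribution is the comparison with bits, and we prove the facts about numerical release that it needs.

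## 7 Conclusion

Under pure DP, withholding values improves the maximum error of additive noise by an asymptotic factor of at most two, allowing a small budget slack for nonconvex sensitivity sets. Euclidean sums attain this factor. Nonadditive mechanisms on nonlinear queries can gain a factor linear in $k$.

We have not determined the optimal constant for unrestricted mechanisms on general sum workloads, which lies between $2$ and $3+2\sqrt2$. Our conversions are also existence results, and we do not claim that they are efficient.

## Appendix A: Three Tools

For compact $S\subseteq\mathbb R^k$, define
$$\mu(a,S)=\inf\left\{\frac{|A+S|}{|A|}:A\subseteq Q_a\text{ compact},\ |A|>0\right\}.$$
Translating the cube does not change this quantity, and $\mu(\lambda a,\lambda S)=\mu(a,S)$ for $\lambda>0$.

**Lemma 1.** *Let $g,G\ge0$ be integrable, with $g$ vanishing outside a translate of $Q_a$. If $g(z)\le G(z+v)$ for all $z$ and all $v\in S$, then $\mu(a,S)\int g\le\int G$.*

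*Proof.* For $t>0$ and compact $A\subseteq\{g>t\}$, we have $A+S\subseteq\{G>t\}$. Inner regularity gives $\mu(a,S)\,|\{g>t\}|\le|\{G>t\}|$. Integrate over $t$. ∎

The next lemma uses the following result [14, Proposition 2.1]. Let $X,B$ be finite nonempty subsets of an abelian group. Suppose that $\lambda=\#(X+B)/\#X$ is at most $\#(Y+B)/\#Y$ for every nonempty $Y\subseteq X$. Then, for every finite set $F$,
$$\#(X+B+F)\le\lambda\,\#(X+F).\tag{4}$$

**Lemma 2.** *If $s\ge1$ is an integer and $\mu(a,K_s)<\beta e^{\varepsilon's}$, then there is an $\varepsilon'$-DP numerical mechanism with error $a+s$.*

*Proof.* Choose a compact $A\subseteq Q_a$ with $|A+K_s|<\beta e^{\varepsilon's}|A|$. For $\xi>0$, let $\bar A$ and $\bar K$ consist of the points of $\xi\mathbb Z^k$ within $\ell_\infty$ distance $\xi$ of $A$ and $K$, respectively. Then
$$\xi^k\#\bar A\ge|A|,\qquad \xi^k\#(\bar A+\bar K_s)\le|A+K_s+Q_{(s+2)\xi}|.$$
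By compactness, the last quantity tends to $|A+K_s|$ as $\xi\to0$. Fix $\xi\le1/(s+1)$ so small that $\#(\bar A+\bar K_s)<\beta e^{\varepsilon's}\#\bar A$.

Choose a nonempty $X\subseteq\bar A$ minimizing $\#(X+\bar K_s)/\#X$, and put
$$w_j=e^{-\varepsilon'j}\,\#(X+\bar K_j).$$
Applying (4) with $B=\bar K_s$ and $F=\bar K_j$ gives $w_{j+s}\le\beta w_j$ for all $j\ge0$. We can therefore draw $J$ with $\Pr[J=j]\propto w_j$, and it satisfies $\Pr[J\ge s]\le\beta$.

Draw $W$ uniformly from $X+\bar K_J$ and release $[q(D)]+W$, where $[\cdot]$ rounds each coordinate down to $\xi\mathbb Z$. If $J<s$, the error is at most
$$\xi+(a+\xi)+(s-1)(1+\xi)\le a+s.$$

For privacy, observe that
$$\Pr[W=z]\propto\sum_{j\ge0}e^{-\varepsilon'j}\,\mathbf 1[z\in X+\bar K_j].$$
Shifting $j$ by one gives $\Pr[W=z]\le e^{\varepsilon'}\Pr[W=z+v]$ for $v\in\bar K$. The rounded answers on neighboring datasets differ by an element of $\bar K$, so the mechanism is $\varepsilon'$-DP. ∎

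The last tool removes any dependence on the dataset beyond $q(D)-T$. The datasets of a sum workload form a commutative semigroup under multiset union, and every such semigroup has an invariant mean [18]. This is a positive linear functional $\mathsf E$ on bounded functions, with $\mathsf E1=1$ and $\mathsf E_Df(D+v)=\mathsf E_Df(D)$. Here $D+v$ denotes $D$ with the record $v$ added.

**Lemma 3.** *Suppose an $\varepsilon$-DP bit mechanism $\mathcal M$ for a sum workload has margin $\alpha$. Let $\alpha'=\alpha+1$. There are Borel functions $p_y:\mathbb R^k\to[0,\infty)$, indexed by $y\in\{\pm1\}^k$, such that for all $x$,*
$$p_y(x)\le e^{\varepsilon t}p_y(x+v)\qquad(t\ge0,\ v\in tK),\tag{5}$$
$$\sum_yp_y(x)\le e^\varepsilon,\qquad \sum_{y\ \alpha'\text{-valid at }x}p_y(x)\ge1-\beta.\tag{6}$$
*If $K$ has nonempty interior, one can take $\alpha'=\alpha$.*

*Proof.* Put $p^0_y(x)=\mathsf E_D\Pr[\mathcal M(D,q(D)-x)=y]$. These numbers sum to one, and the $\alpha$-valid outputs have mass at least $1-\beta$. For $v\in K$ we have $q(D)-x=q(D+v)-(x+v)$. Privacy and invariance therefore give $p_y^0(x)\le e^\varepsilon p_y^0(x+v)$.

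Let $U$ be the span of $K$, with the norm $\|\cdot\|_K$ whose unit ball is $K$. By symmetry and iteration,
$$p_y^0(x+v)\le e^{\varepsilon\lceil\|v\|_K\rceil}p^0_y(x)\qquad(v\in U).$$
Obtain $\tilde x$ from $x$ by rounding its $U^\perp$ component to a fixed lattice in $U^\perp$, fine enough that $\|\tilde x-x\|_\infty\le1$. If $K$ has nonempty interior, then $\tilde x=x$. Define
$$p_y(x)=\sup_{v\in U}e^{-\varepsilon\|v\|_K}p^0_y(\tilde x+v).$$
Then $p^0_y(\tilde x)\le p_y(x)\le e^\varepsilon p^0_y(\tilde x)$, which gives (6). The triangle inequality gives (5). Each $p_y$ is continuous along $U$ and constant across each rounding cell of $U^\perp$, so it is Borel. ∎

## Appendix B: Proof of Theorem 1

In both cases we show that, for every integer $s\ge1$,
$$\mu(2\alpha+s,K_s)\le Ce^{\varepsilon s}.\tag{7}$$
Put $L=\alpha+s$, so that $Q_{2\alpha+s}+K_s\subseteq Q_{2L}$.

**Case (a).** Let $p_y(x)$ be the probability of output $y$ when $q(D)-T=x$. Since $T$ is arbitrary, privacy gives $p_y(x)\le e^\varepsilon p_y(x+v)$ for all $x$ and all $v\in K$. Iterating gives the factor $e^{\varepsilon s}$ for $v\in K_s$.

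Apply accuracy at $x=\pm(b,\dots,b)$ and let $b\downarrow\alpha$. A union bound gives $\Pr[Z\in Q_\alpha]\ge1-2\beta$.

Let $\sigma(z)$ be the sign vector of $z$, with $\operatorname{sign}(0)=+1$. Define
$$g(z)=\Pr\big[Z\in Q_\alpha,\ \|Z-z\|_\infty<L\big],\qquad G(z)=p_{\sigma(z)}\big(L\sigma(z)-z\big)\,\mathbf 1[z\in Q_{2L}].$$
The function $g$ vanishes outside $Q_{2\alpha+s}$, and Fubini's theorem gives $\int g\ge(1-2\beta)(2L)^k$. Up to a null set, $z\mapsto Ly-z$ maps the part of $Q_{2L}$ with sign vector $y$ onto $Q_L$. Hence
$$\int G=\sum_y\int_{Q_L}p_y=(2L)^k.$$

If $\|Z-z\|_\infty<L$, then $Ly_i-z_i+Z_i$ has sign $y_i$, for every $y$ and every $i$. Thus $g(z)\le p_y(Ly-z)$ for *every* $y$. Given $z\in Q_{2\alpha+s}$ and $v\in K_s$, choose $y=\sigma(z+v)$. Then
$$g(z)\le p_y(Ly-z)\le e^{\varepsilon s}p_y(Ly-z-v)=e^{\varepsilon s}G(z+v).$$
Lemma 1 gives (7).

**Case (b).** Take $p_y$ from Lemma 3 with $\alpha'=\alpha$. Define the folding map $\varphi_y(z)=\big(y_i(L-|z_i|)\big)_{i\le k}$, and put
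$$G_y(z)=p_y(\varphi_y(z))\,\mathbf 1[z\in Q_{2L}],\qquad g_y(z)=p_y(\varphi_y(z))\,\mathbf 1[z\in Q_{2\alpha+s}].$$
The map $\varphi_y$ sends each of the $2^k$ orthant pieces of $Q_{2L}$ isometrically onto $Q_L$. Also, $z\in Q_{2\alpha+s}$ exactly when $y$ is $\alpha$-valid at $\varphi_y(z)$. By (6),
$$\sum_y\int G_y\le e^\varepsilon(4L)^k,\qquad \sum_y\int g_y\ge(1-\beta)(4L)^k.$$

For $v\in sK$, coordinate $i$ of $\varphi_y(z+v)-\varphi_y(z)$ has magnitude at most $|v_i|$. Since $K$ is unconditional, this difference lies in $sK$. By (5), $g_y(z)\le e^{\varepsilon s}G_y(z+v)$. Applying Lemma 1 to each $y$ and summing gives (7).

**The numerical mechanisms.** Take $s=\lfloor\Lambda/\eta\rfloor+1$. Then $Ce^{\varepsilon s}<\beta e^{(\varepsilon+\eta)s}$, so Lemma 2 gives an $(\varepsilon+\eta)$-DP mechanism with error $2\alpha+2s\le2\alpha+2\Lambda/\eta+2$.

If $K$ is convex, take instead $s=\lceil\sqrt{m\alpha}\rceil$ and scale (7) by $1+m/s$:
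$$\mu\big((1+m/s)(2\alpha+s),\,(s+m)K\big)\le Ce^{\varepsilon s}<\beta e^{\varepsilon(s+m)}.$$
Lemma 2 now gives an $\varepsilon$-DP mechanism with error
$$2\alpha+2\alpha m/s+2(s+m)\le2(\sqrt\alpha+\sqrt m)^2+2.\qquad∎$$

## Appendix C: Proof of Theorem 2

The proof is a binary search carried out on $\mu$. Take $p_y$ from Lemma 3 with $\alpha'=\alpha+1$. Set
$$\kappa=2+\sqrt2,\qquad r=\kappa\alpha'/2,\qquad R=\sqrt2\,r,$$
so that $R+\alpha'=2r$.

Fix $t>0$ and a compact $A\subseteq Q_R$ of positive measure. Put
$$g_y(x)=p_y(x)\,\mathbf 1[x\in A,\ y\text{ is }\alpha'\text{-valid at }x],\qquad G_y(x)=e^{\varepsilon t}p_y(x)\,\mathbf 1[x\in A+tK].$$
The function $g_y$ vanishes outside $\{x:-\alpha'\le y_ix_i\le R\text{ for all }i\}$, which is a translate of $Q_r$. By (5), Lemma 1 applies with $S=tK$. Summing over $y$ and using (6) gives
$$\mu(r,tK)(1-\beta)|A|\le e^{\varepsilon(t+1)}|A+tK|.$$

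Write $\phi(t)=\ln\mu(r,tK)$. Taking the infimum over $A$ and rescaling gives
$$\phi(t)\le\varepsilon t+\ln C+\phi(t/\sqrt2).$$
Testing the set $Q_r$ in the definition of $\mu$ shows that $\phi(t)\le kt/r$. Iterate the recursion $n=\lceil2\log_2k\rceil$ times. Since $\sum_{j\ge0}2^{-j/2}=\kappa$,
$$\phi(t)\le\kappa\varepsilon t+n\ln C+t/r.$$
Let $a_0=\kappa r=(3+2\sqrt2)\alpha'$. For real $0<s\le a_0$, rescaling gives
$$\ln\mu(a_0,sK)=\phi(s/\kappa)\le\varepsilon s+n\ln C+1.$$

Since $\Lambda>\ln8>1$, we have $n\ln C+1+\ln(1/\beta)\le(n+2)\Lambda<\varepsilon M$. Choose $s=\min\{a_0,\sqrt{a_0M}\}$ and $s'=\lceil s\rceil+M$. Then
$$\mu(a_0s'/s,\,s'K)=\mu(a_0,sK)<\beta e^{\varepsilon s'}.$$
Lemma 2 gives $a^*\le a_0s'/s+s'=a_0+O(\sqrt{a_0M}+M)$, which proves the theorem. ∎

## Appendix D: Proof of Theorem 3

**Algorithm 1 is well defined.** Equation (1) says that $\cos2H(\theta)=\lambda\cos2\theta$, where $\lambda=(1-\gamma)/(1+\gamma)\in(0,1)$. Hence
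$$H'(\theta)=\frac{\lambda\sin2\theta}{\sqrt{1-\lambda^2\cos^22\theta}}\in[0,1].$$
By induction, every $\theta_j$ is nondecreasing and $\omega$-Lipschitz. Thus $F_j^+=\sin^2\theta_j$ is the distribution function of a law on $[-\alpha_j,\alpha_j]$. The algorithm is additive, with $Z=-V$.

**Privacy.** Put $F_j^-=\cos^2\theta_j$. We claim that, for $|u-u'|\le1$ and either sign,
$$F_j^\pm(u)\le(1+\gamma)\left(1+\frac{\omega^2(u-u')^2}{\gamma}\right)F_{j+1}^\pm(u').\tag{8}$$

Consider the sign $+$. If $u'<-\alpha_j-1$, the left side is zero. If $u'>\alpha_j+1$, then $F^+_{j+1}(u')\ge1/(1+\gamma)$, so the right side is at least one. Otherwise, put $\theta=\theta_j(u')$ and $h=\omega|u-u'|$. Concavity of the sine on $[0,\pi/2]$ and the Cauchy–Schwarz inequality give
$$F_j^+(u)\le(\sin\theta+h\cos\theta)^2\le(\sin^2\theta+\gamma\cos^2\theta)(1+h^2/\gamma).$$
By (1), this is (8). The sign $-$ follows by exchanging sine with cosine and left with right, since $(1+\gamma)\cos^2H(\theta)=\cos^2\theta+\gamma\sin^2\theta$.

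Let $P_j(y\mid x)=\prod_iF_j^{y_i}(x_i)$. If $\|x-x'\|_2\le1$, multiplying (8) over the coordinates gives
$$P_j(y\mid x)\le e^{k\gamma+\omega^2/\gamma}P_{j+1}(y\mid x')=e^{\varepsilon_2}P_{j+1}(y\mid x').$$
Multiply by $\Pr[J=j]=e^{\varepsilon_1}\Pr[J=j+1]$ and sum over $j$. This proves $\varepsilon$-DP.

**Utility.** Given $J$, the output is always $\alpha_J$-valid. With probability at least $1-\beta$, we have $J\le\ln(1/\beta)/\varepsilon_1$. On this event, (2) gives
$$\alpha_J\le\frac{\pi\sqrt k}{2\varepsilon_2}+\Big(1+\sqrt{2/\varepsilon_2}\Big)\frac{\ln(1/\beta)}{\varepsilon_1}=\frac{\pi\sqrt k}{2\varepsilon}+O(k^{1/4}).\tag{9}$$

**Numerical lower bound.** Let $\mathcal M$ be an $\varepsilon$-DP numerical mechanism with error $a$. Define
$$f^0(z)=\mathsf E_D\Pr\big[\mathcal M(D)-q(D)\in z+[0,1)^k\big],\qquad f(z)=\sup_ve^{-\varepsilon\|v\|_2}f^0(z+v).$$
Privacy and invariance give $f^0(z)\le e^\varepsilon f^0(z+v)$ for $\|v\|_2\le1$. As in Lemma 3, it follows that $f^0\le f\le e^\varepsilon f^0$.

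On each coset of $\mathbb Z^k$, the values of $f^0$ sum to at most one. The finitely many values at points of $Q_{a+1}$ sum to at least $1-\beta$. In particular $f>0$, and $\ln f$ is $\varepsilon$-Lipschitz by the triangle inequality. Integrating the coset sums of $f$ over $[0,1)^k$ gives
$$\int f\le e^\varepsilon,\qquad \int_{Q_{a+1}}f\ge1-\beta.$$

Set $w=k^{1/4}$, $b=a+1+w$, and
$$\psi(z)=\sqrt{f(z)}\,\min\big\{1,\ (b-\|z\|_\infty)_+/w\big\}.$$
This function is Lipschitz, vanishes outside $Q_b$, and satisfies $\|\psi\|_{L^2}^2\ge1-\beta$. The product rule gives
$$\|\nabla\psi\|_{L^2}\le\frac\varepsilon2\|\psi\|_{L^2}+\frac{e^{\varepsilon/2}}w\le\Big(\frac\varepsilon2+\frac{\sqrt C}w\Big)\|\psi\|_{L^2}.$$
Wirtinger's inequality states that $\int_{-b}^b(h')^2\ge(\pi/2b)^2\int_{-b}^bh^2$ for Lipschitz $h$ with $h(\pm b)=0$. Applying it in every coordinate gives $\|\nabla\psi\|_{L^2}\ge\frac{\pi\sqrt k}{2b}\|\psi\|_{L^2}$. Comparing the two bounds yields
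$$a^*\ge\frac{\pi\sqrt k}\varepsilon-O(k^{1/4}).\tag{10}$$

**The remaining bounds.** Theorem 1(b) gives $a^*\le2\alpha^*+O(\sqrt{\alpha^*}+1)$. Combined with (9), this gives the upper bound on $a^*$. Combined with (9) and (10), it gives the lower bound on $\alpha^*$. ∎

## Appendix E: Proof of Theorem 4

Use the workload (3). The function $t$ has sensitivity one. If one of two neighbors has $t>\ell\ge1$, both have the same majority record. Hence every $q_i$ has sensitivity at most one.

**Part (i).** Let $s_i(D)$ be the number of records with $u_i\ge T_i$ minus the number with $u_i<T_i$. Independently draw $\rho\sim\mathrm{Lap}(2/\varepsilon)$ and a vector $W$ with density proportional to $e^{-\varepsilon\|w\|_\infty/2}$. Output $y_i=+1$ exactly when $T_i\le0$, or when both
$$s_i(D)+W_i\ge0\qquad\text{and}\qquad t(D)+\rho-\ell\ge T_i.\tag{11}$$
The vector $s(D)+W$ and the number $t(D)+\rho$ are each $(\varepsilon/2)$-DP. By composition and post-processing, $y$ is $\varepsilon$-DP.

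The norm $\|W\|_\infty$ has a Gamma distribution with shape $k$ and scale $2/\varepsilon$. Thus $\mathbb E e^{\varepsilon\|W\|_\infty/4}=2^k$, and Markov's inequality gives $\Pr[\|W\|_\infty\ge\ell]\le\beta/2$. For $\alpha=(2/\varepsilon)\ln(2/\beta)$, we also have $\Pr[|\rho|>\alpha]=\beta/2$. Suppose neither event occurs.

- If $T_i\le0$, the answer is correct because $q_i\ge0$.
- If $T_i>0$ and $t\le\ell$, then $q_i=0$. A negative answer is correct, and a positive answer implies $T_i\le\alpha$.
- If $T_i>0$ and $t>\ell$, then $s_i\ge t$ when $u_i(D)\ge T_i$, and $s_i\le-t$ otherwise. So the first test in (11) holds exactly when $u_i(D)\ge T_i$. A positive answer then implies $q_i\ge T_i-\alpha$, and a negative answer implies $q_i<T_i+\alpha$.

In every case the output is $\alpha$-valid.

**Part (ii).** Let $\mathcal M$ be $\varepsilon'$-DP with error $a$. The dataset consisting of $2\ell$ copies of $u\in[0,\ell]^k$ has answer vector $u$. Group privacy gives
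$$\Pr\big[\|\mathcal M(\varnothing)-u\|_\infty\le a\big]\ge(1-\beta)e^{-2\ell\varepsilon'}.$$
Integrating over $u$ yields $(2a)^k\ge\ell^k(1-\beta)e^{-2\ell\varepsilon'}$. The claim follows because $(1-\beta)^{1/k}\ge1/2$. ∎

## Appendix F: Proof of Proposition 1

Adding noise with density proportional to $e^{-\varepsilon\|z\|_\infty}$ is $\varepsilon$-DP [4, 5]. The norm of this noise has a Gamma distribution with shape $k$ and scale $1/\varepsilon$. Chebyshev's inequality gives $\alpha^*\le a^*\le k/\varepsilon+O(\sqrt k)$.

For the lower bound, take a bit mechanism with margin $\alpha$ and apply Lemma 3 with $\alpha'=\alpha$. Let $s=\sqrt k$ and $n=\lfloor\alpha/s\rfloor+1$. The grid
$$\Gamma_j=\{-js,\,-js+2s,\,\dots,\,js\}^k$$
has $(j+1)^k$ points. Since $ns>\alpha$, every $y$ that is $\alpha$-valid at $x\in\Gamma_n$ satisfies $x-sy\in\Gamma_{n-1}$. The map $(x,y)\mapsto(x-sy,y)$ is injective, so (5) and (6) give
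$$(1-\beta)(n+1)^k\le e^{\varepsilon(s+1)}n^k.$$
Therefore $k/(n+1)\le\varepsilon s+\ln C$. Since $n+1\le\alpha/s+2$,
$$\alpha\ge\frac{ks}{\varepsilon s+\ln C}-2s=\frac k\varepsilon-O(\sqrt k).\qquad∎$$
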